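\documentclass[sigconf,nonacm]{acmart}

\newcommand{\M}{\mathcal{M}}
\newcommand{\seqv}{\mathbf{v}}
\newcommand{\seqw}{\mathbf{w}}
\begin{document}

\title{Exchanging Outputs: A One-Inequality Proof that SynTF is Differentially Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The words of a text can identify its writer. The SynTF mechanism of
Weggenmann and Kerschbaum counters this by releasing a synthetic term
frequency vector: it draws $n$ words from a document, replaces each by
means of the Exponential mechanism with parameter $\epsilon$, and counts
the substitutes. Their main theorem states that the release is
$\epsilon n$-differentially private, with any two documents regarded as
adjacent. Its proof combines a preprocessing lemma with three general
theorems on differential privacy.

We give a proof that uses none of these four results. If two runs
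exchange their substitutes, their joint probability changes by a factor
of at most $e^{\epsilon n}$, and summing this inequality gives the
theorem. No normalizing constant and no mixture has to be estimated.
The improved bound of Weggenmann and Kerschbaum follows from the same
argument, because exchanging two equal words costs nothing.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Many text mining tasks see a document only through its word counts.
Word counts also carry the habits of the writer, and authorship
attribution methods can exploit them even after all names have been
deleted~\cite{stamatatos}. Anyone who shares such data therefore needs a
guarantee that does not depend on the attribution method used.

Weggenmann and Kerschbaum~\cite{syntf} obtained such a guarantee with
\emph{SynTF}. This mechanism samples $n$ words from a document, replaces
them at random by similar words, and publishes the counts of the
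substitutes. Their main result~\cite[Theorem~3.3]{syntf} is that SynTF
satisfies $\epsilon n$-differential privacy. The proof follows the
algorithm stage by stage. It starts from the privacy of the Exponential
mechanism, handles the random choice of the source word by a
preprocessing lemma, and then invokes sequential composition and
postprocessing.

The estimates in that proof concern two kinds of sums: the normalizing
constants of the Exponential mechanism, and the mixture over source
words. Neither has to be estimated if we look at a \emph{pair} of runs,
one for each document, and let them exchange their substitutes while
keeping their source words. The sampling probabilities and normalizing
constants depend only on the source words and the documents, so they are
the same before and after. This way of cancelling normalizing constants
is familiar from Monte Carlo methods~\cite{exchange} and from the bounded
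range analysis of the Exponential mechanism~\cite{durfee,dong}. We apply
it to entire runs, including the words that are never released.

\paragraph*{Contributions}
\begin{itemize}
\item In Section~\ref{sec:results}, we prove the privacy theorem for
SynTF from the definitions, with one inequality and one summation. The
constant is unchanged, and the rating function is arbitrary.
\item In Section~\ref{sec:alternative}, we refine the exchange to recover
the improved bound of~\cite[Corollary~3.5]{syntf}. In
Section~\ref{sec:tight}, we show that both constants are optimal.
\item In Section~\ref{sec:evaluation}, we compare the proof with the
existing arguments and identify the steps that it removes.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation. We need only definitions, and no theorem
from the literature enters our proofs.

\subsection{Documents}

Let $V$ be a finite vocabulary of $L$ words. A document is given by a
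nonzero vector of nonnegative word weights, such as term frequencies.
Dividing by the total weight gives its \emph{composition vector}
$\theta$, a probability distribution on $V$.

\subsection{Differential Privacy}

We use the notion of Dwork et al.~\cite{dmns}. As in~\cite{syntf}, every
pair of inputs counts as adjacent.

\begin{definition}[Differential privacy]
A randomized mechanism $\M$ is \emph{$\alpha$-differentially private} if
\[
  \Pr[\M(\theta)\in S]\le e^{\alpha}\Pr[\M(\theta')\in S]
\]
for all inputs $\theta,\theta'$ and all sets $S$ of outputs. The least
such $\alpha$ is the \emph{privacy loss} $\ell(\M)$.
\end{definition}

\begin{definition}[Exponential mechanism~\cite{mt}]
Let $\rho\colon V\times V\to\mathbb{R}$ be a \emph{rating function} with
\emph{sensitivity}
\[
  \Delta:=\max_{v,v',w}\,|\rho(v,w)-\rho(v',w)|>0 .
\]
Given $\epsilon>0$, put $\lambda:=\epsilon/(2\Delta)$. The Exponential
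mechanism replaces the word $v$ by the word $w$ with probability
\[
  \pi(v,w):=\frac{e^{\lambda\rho(v,w)}}{Z(v)},
  \qquad Z(v):=\sum_{w'\in V}e^{\lambda\rho(v,w')} .
\]
\end{definition}

The ratings in~\cite{syntf} lie in $[0,1]$. We do not need this
restriction.

\section{Synthetic Term Frequency Vectors}
\label{sec:syntf}

We recall the mechanism, prove the main theorem, and then turn to
sharper bounds.

\subsection{The SynTF Mechanism}

The parameters $V$, $\rho$, $\epsilon$ and the output length $n$ are
fixed independently of the document. On input $\theta$, the SynTF
mechanism $\M$ works as follows~\cite[Algorithm~1]{syntf}.
\begin{enumerate}
\item Independently for $i=1,\dots,n$, draw a \emph{source word} $v_i$
from $\theta$ and then a \emph{substitute} $w_i$ from $\pi(v_i,\cdot)$.
\item Release the \emph{count vector} of $\seqw=(w_1,\dots,w_n)$, which
records how often each word of $V$ occurs in $\seqw$.
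\end{enumerate}
We call $(\seqv,\seqw)\in V^n\times V^n$ a \emph{run}. By construction,
its probability is
\begin{equation}\label{eq:run}
  P_\theta(\seqv,\seqw)
  =\prod_{i=1}^{n}\frac{\theta(v_i)}{Z(v_i)}\,e^{\lambda\rho(v_i,w_i)} .
\end{equation}

\subsection{Differential Privacy Results}
\label{sec:results}

\begin{theorem}[Weggenmann and Kerschbaum]
\label{thm:main}
For every $\epsilon>0$ and every output length $n$, SynTF is
$\epsilon n$-differentially private.
\end{theorem}

\begin{proof}
Take a run $(\seqv,\seqw)$ on $\theta$ and a run $(\seqv',\seqw')$ on
$\theta'$, and exchange $\seqw$ with $\seqw'$. In the product of the two
probabilities~\eqref{eq:run}, the fractions are unchanged. Each of the
$2n$ substitutes gets a new source word, which changes its rating by at
most $\Delta$. Since $2n\lambda\Delta=\epsilon n$,
\begin{equation}\label{eq:exchange}
  P_\theta(\seqv,\seqw)\,P_{\theta'}(\seqv',\seqw')
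  \le e^{\epsilon n}\,P_\theta(\seqv,\seqw')\,P_{\theta'}(\seqv',\seqw).
\end{equation}
Sum over all $\seqv,\seqv',\seqw'$ and over those $\seqw$ whose count
vector lies in a given set $S$. Both sides factor, and we obtain
\[
  \Pr[\M(\theta)\in S]\cdot 1
  \le e^{\epsilon n}\cdot 1\cdot\Pr[\M(\theta')\in S]. \qedhere
\]
\end{proof}

The proof never divides by $\theta$ or $\theta'$, so the two documents
may have different supports.

\subsubsection{Alternative Bound}
\label{sec:alternative}

For symmetric ratings, Weggenmann and Kerschbaum lower the constant
$\epsilon$ by a term that depends on $L$. In our argument this saving
comes from the positions where the two runs have the same substitute,
since the exchange does nothing there. Put
\begin{align*}
  \gamma&:=\lambda\max_{v,v',w,w'}
     \bigl(\rho(v,w)+\rho(v',w')-\rho(v,w')-\rho(v',w)\bigr),\\
  \mu&:=\min_{v,w}\pi(v,w).
\end{align*}
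The quantity $\gamma/\lambda$ is the \emph{range} of $\rho$ in the sense
of~\cite{dong}. Pairing the ratings that have the same second argument
shows $\gamma\le\epsilon$, and taking $w=w'$ shows $\gamma\ge0$.

\begin{theorem}[Refined exchange]
\label{thm:refined}
SynTF has privacy loss $\ell(\M)\le n\ln(1/\kappa)$, where
$\kappa:=\mu+(1-\mu)e^{-\gamma}$.
\end{theorem}

\begin{proof}
Let $d(\seqw,\seqw')$ be the number of positions $i$ with $w_i\ne w_i'$.
By~\eqref{eq:run}, the exchange multiplies the joint probability by at
least $e^{-\gamma}$ at each such position, and by $1$ at every other
position. Hence
\begin{multline*}
  P_\theta(\seqv,\seqw)\,P_{\theta'}(\seqv',\seqw')\,
  e^{-\gamma d(\seqw,\seqw')}\\
  \le P_\theta(\seqv,\seqw')\,P_{\theta'}(\seqv',\seqw).
\end{multline*}
Fix $\seqw$. In a run on $\theta'$, the $n$ events $w_i'=w_i$ are
independent, and each has probability at least $\mu$. Therefore
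\[
  \sum_{\seqv',\seqw'}P_{\theta'}(\seqv',\seqw')\,
  e^{-\gamma d(\seqw,\seqw')}\ge\kappa^n .
\]
The same summation as in Theorem~\ref{thm:main} now yields
$\kappa^n\Pr[\M(\theta)\in S]\le\Pr[\M(\theta')\in S]$.
\end{proof}

To express this in the notation of~\cite{syntf}, let
\begin{gather*}
  \bar\Delta:=\max_{v,w,w'}|\rho(v,w)-\rho(v,w')|,
  \qquad \bar\epsilon:=\epsilon\bar\Delta/\Delta,\\
  \eta(x,L):=\frac{e^{-x/2}+L-1}{e^{x/2}+L-1}.
\end{gather*}

\begin{corollary}[Improved bound of~\cite{syntf}]
\label{cor:improved}
We have $\ell(\M)\le n(\bar\epsilon+\ln\eta(\bar\epsilon,L))$. If $\rho$
is symmetric, then SynTF is
$n(\epsilon+\ln\eta(\epsilon,L))$-differentially private.
\end{corollary}

\begin{proof}
Put $b:=e^{\lambda\bar\Delta}=e^{\bar\epsilon/2}$. Pairing the ratings
in $\gamma$ that have the same first argument gives
$e^{-\gamma}\ge b^{-2}$. The $L$ probabilities $\pi(v,\cdot)$ sum to $1$
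and lie within a factor $b$ of each other, so $\mu\ge1/(1+(L-1)b)$. As
$\kappa$ is nondecreasing in both $\mu$ and $e^{-\gamma}$,
\[
  \frac1\kappa\le\frac{1+(L-1)b}{1+(L-1)b^{-1}}
  =e^{\bar\epsilon}\,\eta(\bar\epsilon,L).
\]
Apply Theorem~\ref{thm:refined}. For symmetric $\rho$ we have
$\bar\Delta=\Delta$, and thus $\bar\epsilon=\epsilon$.
\end{proof}

\subsubsection{Tight Worst-Case Bounds}
\label{sec:tight}

For a given rating function, the privacy loss can be computed exactly.
This was observed in~\cite[Section~3.4.2]{syntf}, and we include a proof
for completeness.

\begin{proposition}[Exact loss]
\label{prop:exact}
We have $\ell(\M)=n\ln r$, where
$r:=\max_{v,v',w}\pi(v,w)/\pi(v',w)$.
\end{proposition}

\begin{proof}
Write $\theta(\seqv):=\prod_i\theta(v_i)$. For the upper bound, sum
\[
  P_\theta(\seqv,\seqw)\,\theta'(\seqv')
  \le r^n\,\theta(\seqv)\,P_{\theta'}(\seqv',\seqw)
\]
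over all $\seqv,\seqv'$ and those $\seqw$ with count vector in $S$. For
the lower bound, choose $v,v',w$ attaining $r$. The one-word documents
$v$ and $v'$ produce $n$ copies of $w$ with probabilities $\pi(v,w)^n$
and $\pi(v',w)^n$.
\end{proof}

\begin{example}[Both constants are optimal]
Let $L\ge2$, fix a word $u$, and put $b:=e^{\epsilon/2}$. Let
$\rho_0(v,w)$ be $0$ if exactly one of $v,w$ equals $u$, and $1$
otherwise. For $t\ge0$, the rating function
\[
  \rho_t(v,w):=\frac{\rho_0(v,w)+t\cdot\mathbf{1}[w\ne u]}{1+t}
\]
has values in $[0,1]$ and sensitivity $1/(1+t)$. For $v\ne u$ it gives
\[
  \frac{\pi(u,u)}{\pi(v,u)}
  =\frac{b\,\bigl(1+(L-1)b^{t+1}\bigr)}{b+(L-1)b^{t}} .
\]
At $t=0$ the rating function is symmetric and this ratio equals
$e^\epsilon\eta(\epsilon,L)$. By Proposition~\ref{prop:exact}, the bound
of Corollary~\ref{cor:improved} is attained. As $t\to\infty$ the ratio
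tends to $e^\epsilon$. So for general ratings the constant $\epsilon n$
in Theorem~\ref{thm:main} cannot be lowered, whatever the size of the
vocabulary.
\end{example}

\section{Evaluation}
\label{sec:evaluation}

We compare the proof of Theorem~\ref{thm:main} with the two shortest
routes to it that we know from earlier work. In each case we count the
steps inside the cited theorems.

\paragraph{Comparison with the Modular Proof}
Let $p_\theta(w):=\sum_v\theta(v)\pi(v,w)$. If the four ingredients of
the proof in~\cite{syntf} are specialized to SynTF and written out, the
following chain remains.
\begin{enumerate}
\item[(a)] Compare the weights:
$e^{\lambda\rho(v,w)}\le e^{\epsilon/2}e^{\lambda\rho(v',w)}$.
\item[(b)] Sum (a) with $v$ and $v'$ interchanged to get
$Z(v')\le e^{\epsilon/2}Z(v)$, and conclude that
$\pi(v,w)\le e^\epsilon\pi(v',w)$~\cite[Theorem~6]{mt}.
\item[(c)] Bound one mixture by $\max_v\pi(v,w)$ and the other by
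$\min_v\pi(v,w)$ to get
$p_\theta(w)\le e^\epsilon p_{\theta'}(w)$~\cite[Lemma~3.2]{syntf}.
\item[(d)] Multiply over the $n$ positions~\cite[Theorem~3.16]{dr}.
\item[(e)] Sum over the sequences with count vector in
$S$~\cite[Proposition~2.1]{dr}.
\end{enumerate}
Inequality~\eqref{eq:exchange} is a product of $2n$ instances of (a),
and our summation takes the place of (e). The estimates (b) and (c) are
gone, along with every intermediate privacy statement. All that we use
about $Z$, $\theta$ and $\theta'$ is that they contribute nonnegative
factors not involving the substitutes, and that the probabilities of
all runs sum to one.

\paragraph{Comparison with Bounded Range}
One can avoid (b) by showing that the Exponential mechanism has bounded
range, and then that bounded range implies differential
privacy~\cite{durfee,dong}. This gives a guarantee for one substitution
of a fixed word, after which (c), (d) and (e) are still needed. Making
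the exchange on whole runs lets one summation do the work of that
implication, of (c), and of (e).

The exchange also gives a stronger conclusion. If we restrict the sum
in~\eqref{eq:exchange} to those $\seqw'$ with count vector in a second
set $S'$, we get
\begin{multline*}
  \Pr[\M(\theta)\in S]\,\Pr[\M(\theta')\in S']\\
  \le e^{\epsilon n}\Pr[\M(\theta)\in S']\,\Pr[\M(\theta')\in S].
\end{multline*}
For singletons $S$ and $S'$, this is the statement that SynTF itself has
$\epsilon n$-bounded range.

\section{Related Work}
\label{sec:related}

\paragraph{Private Text Release}
The mechanism and the statements of Theorem~\ref{thm:main},
Corollary~\ref{cor:improved} and Proposition~\ref{prop:exact} come from
Weggenmann and Kerschbaum~\cite{syntf}. They also study utility, which
we do not consider. Later analyses of related mechanisms likewise pass
from a guarantee for one word to a guarantee for a text. Fernandes et
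al.~\cite{fernandes} lift metric privacy from words to bags of words,
Feyisetan et al.~\cite{feyisetan} lift it from words to strings, and Bo
et al.~\cite{bo} apply composition to the tokens of a text generator. We
are not aware of an earlier simplification of the proof for SynTF.

\paragraph{Differential Privacy}
The Exponential mechanism is due to McSherry and Talwar~\cite{mt}. The
work closest to our argument is that of Durfee and Rogers~\cite{durfee},
who introduced bounded range, and of Dong, Durfee and
Rogers~\cite[Section~2.1]{dong}, who point out the cancellation of the
normalizing constants and define the range of a rating function. For
$n=1$ and one-word documents, inequality~\eqref{eq:exchange} is exactly
their bounded range inequality. Pairs of runs also appear in the
coupling proofs of Barthe et al.~\cite{barthe}, where the noise in one
run is matched to the noise in the other. Our two runs are independent.

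\paragraph{Exchange Arguments}
Swapping the samples of two distributions so that their normalizing
constants cancel is the basis of the exchange algorithm of Murray,
Ghahramani and MacKay~\cite[Section~4]{exchange}, who relate it to
replica methods in physics~\cite{swendsen}. That a bound on the cross
ratios of a positive matrix passes to mixtures of its rows is classical
in the theory of Hilbert's projective metric~\cite{birkhoff}, where
$\gamma$ is the projective diameter of $\pi$. We claim neither idea as
new. Our contribution is their use on complete runs of SynTF, together
with the refinement for equal substitutes.

\section{Conclusion}
\label{sec:conclusion}

The privacy theorem for SynTF follows by summing a single inequality
between pairs of runs. The original proof was already elementary, and
what we gain is economy: four auxiliary results are replaced by a few
lines that start from the definitions. The exchange also accounts for
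both constants. The bound $\epsilon n$ is the cost of moving $2n$
substitutes at $\epsilon/2$ each, and the factor $\eta$ reflects the
chance that the two runs chose the same word.

\end{document}
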